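# Optimal worst-case exponents for computing the invariant distribution of a possibly degenerate diffusion

Claude

*Autonomous unpublished manuscript*

We study the worst-case error with which $\nu(f)$ can be computed from $n$ evaluations of $f$ and of the coefficients of a diffusion with generator $A$ and invariant distribution $\nu$. The coefficients are continuous, periodic or mean reverting, and may be degenerate. We assume that $f-\nu(f)=A\varphi$, where $\varphi$ has $s\ge3$ bounded derivatives. We prove that the supremum of the error exponents that randomized algorithms can achieve in every dimension is $(s-2)/(2s-2)$. A new recursive scheme attains it up to a logarithm. On the torus, if the constants must also be independent of the dimension, the optimal exponent is $1/4$ for $s=3$ and $1/3$ for every $s\ge4$. It is attained by the decreasing step Euler scheme of Lamberton and Pagès. Finally, for any finite number of bounded derivatives of the data, the Monte Carlo rate $n^{-1/2}$ is unattainable on a torus of sufficiently large dimension.

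*Keywords:* decreasing step; diffusion process; invariant distribution; minimax rate; Poisson equation; randomized algorithm

## 1. Introduction

This paper is about the best possible speed at which one can compute $\nu(f)$, where $\nu$ is an invariant distribution of

$$dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t. \tag{1}$$

The coefficients are continuous, and $\sigma\sigma^*$ may be singular. The generator is $A\varphi=(b|\nabla\varphi)+\frac12\mathrm{Tr}(\sigma\sigma^*D^2\varphi)$.

Lamberton and Pagès (2002) introduced the algorithm

$$X_k=X_{k-1}+\gamma_kb(X_{k-1})+\sqrt{\gamma_k}\,\sigma(X_{k-1})U_k,\qquad \nu_n=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\delta_{X_{k-1}}, \tag{2}$$

where $(U_k)$ is a white noise and $\Gamma_n=\gamma_1+\dots+\gamma_n$. They measured its speed on the functions

$$f=A\varphi+I,\qquad I\in\mathbb R, \tag{3}$$

for which $\nu(f)=I$. The best polynomial steps give an error of order $n^{-1/4}$ or $n^{-1/3}$, according to the smoothness of $\varphi$ and the third moment of the noise.

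The exponent $1/3$ comes from a product of two costs. An accuracy $\varepsilon$ calls for $\varepsilon^{-2}$ units of simulated time, and each unit calls for $\varepsilon^{-1}$ steps. On a finite horizon, with Lipschitz coefficients, multilevel methods avoid such a product (Giles 2008). We show that, under the hypotheses for which (2) was designed, no algorithm can avoid it.

Fix an integer $s\ge3$. A *problem* is a triple $(b,\sigma,f)$ of continuous functions satisfying (3) with $\varphi\in\mathcal C^s$. The number of columns of $\sigma$ is arbitrary. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$. We use two classes of problems.

- The class $\mathcal T(d,s)$ consists of the problems on $\mathbb T^d$ with $|b|\le1$, $\mathrm{Tr}(\sigma\sigma^*)\le1$ and $\|\varphi\|_s:=\max_{0\le j\le s}\|D^j\varphi\|_\infty\le1$.
- For $K\ge1$, the class $\mathcal R(d,s,K)$ consists of the problems on $\mathbb R^d$ with $\max_{1\le j\le s}\|D^j\varphi\|_\infty\le1$ and
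$$|b(x)|\le K(1+|x|),\qquad \mathrm{Tr}(\sigma\sigma^*)\le K,\qquad (x|b(x))\le K-|x|^2/K.$$

The second class satisfies Assumption $(\mathcal L_{V,\infty})$ of Lamberton and Pagès with $V(x)=1+|x|^2$.

An *algorithm with $n$ evaluations* chooses $n$ points in succession, observes $(b,\sigma,f)$ exactly at each of them, and returns a number $\hat I$. Its choices are arbitrary measurable functions of the past observations and of a random seed. For a class $\mathcal P$, set

$$e_n(\mathcal P)=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \mathbb E|\hat I-I|,\qquad\text{and put}\qquad \alpha_s=\frac{s-2}{2s-2}.$$

Thus $\alpha_3=1/4$ and $\alpha_4=1/3$.

**Theorem 1.** *Let $s\ge3$, and let $\mathcal P$ stand for either $\mathcal T(d,s)$ or $\mathcal R(d,s,K)$.*

*(a) For all $d$ and $K$, there is a constant $C$ such that $e_n(\mathcal P)\le C(\ln n/n)^{\alpha_s}$ for $n\ge2$. The bound is achieved by recursively computed probability measures that do not depend on $f$.*

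*(b) For every $\eta>0$, there exist $d$, $K$ and $c>0$ such that $e_n(\mathcal P)\ge c\,n^{-\alpha_s-\eta}$ for $n\ge1$.*

Section 2 gives two further results, on bounds that are uniform in the dimension and on smooth coefficients.

Earlier improvements on (2) rely on additional assumptions. For smooth coefficients, the rate $n^{-2/5}$ was obtained by extrapolation (Lemaire *et al.* 2015) and by a second-order scheme (Pagès and Rey 2018). On the torus, the Poisson equation analysis of Mattingly *et al.* (2010) gives the exponent $q/(2q+1)=\alpha_{2q+2}$ for schemes of weak order $q$. Theorem 1(a) reaches these exponents with no modulus of continuity on the coefficients.

Multilevel methods reach $n^{-1/2}$, up to logarithms, under confluence or contractivity (Pagès and Panloup 2018; Giles *et al.* 2020), or with non-degenerate additive noise (Fang and Giles 2019). Uniformly elliptic diffusions with $\mathcal C^1_b$ coefficients can be simulated exactly, at an expected cost linear in time (Blanchet *et al.* 2026).

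Lower bounds are known for finite-horizon quadrature (Dereich *et al.* 2006; Müller-Gronbach and Yaroslavtseva 2016). For our problem, the classical argument of Bakhvalov (1959) gives only bounds smaller than $n^{-1/2}$. We know of no earlier lower bound above the Monte Carlo rate when $\varphi$ is controlled.

Our proofs borrow several ideas. The lower bounds start from Bakhvalov's random signs. They also use hidden chains that can only be discovered one link at a time, as in the complexity of optimization (Nemirovski and Yudin 1983; Vavasis 1993; Carmon *et al.* 2020; Arjevani *et al.* 2020). The main new step, Proposition 1, multiplies the cost of a problem by the length of such a chain while preserving (3) exactly. The scheme of Theorem 1(a) matches moments, as cubature methods do (Lyons and Victoir 2004). Its use of cutting planes and duality is modelled on Papadimitriou and Roughgarden (2008).

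Throughout, $|\cdot|$ is the Euclidean norm, and derivatives carry the associated operator norms. For a generator we write $[A]=\sup(|b|+\mathrm{Tr}(\sigma\sigma^*))$. Vector fields are identified with first-order generators. Points of $\mathbb T^k$ are represented in $[-\pi,\pi]^k$, and

$$S(z)=\sum_{l=1}^k(1-\cos z_l).$$

A *cut-off* is a smooth function with values in $[0,1]$. We fix a smooth non-increasing function $\vartheta$, equal to $2$ on $(-\infty,-1]$, positive on $(-1,0)$ and zero on $[0,\infty)$. It acts smoothly on symmetric matrices through the spectral calculus.

We shall use two classical facts.

- A half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum 1960).
- For smooth coefficients on a torus, the support of an invariant distribution is invariant under the flow of each column of $\sigma$. This follows from the support theorem (Stroock and Varadhan 1972).

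The upper bounds are proved in Section 3. Section 4 sets up the method for the lower bounds, and Sections 5, 6 and 7 apply it to the three theorems. Section 8 draws some conclusions.

## 2. Dimension-free bounds and smooth coefficients

The constant in Theorem 1(a) depends on $d$. For $s>4$ this cannot be avoided.

**Theorem 2.** *Let $s\ge3$ and $\alpha_s^*=\min(\alpha_s,1/3)$.*

*(a) Run (2) with standard Gaussian noise, taking $\gamma_k=k^{-1/2}$ if $s=3$ and $\gamma_k=k^{-1/3}$ if $s\ge4$. Then $\mathbb E|\nu_n(f)-I|\le Cn^{-\alpha_s^*}$ on $\mathcal T(d,s)$, where $C$ is an absolute constant.*

*(b) For every $\eta>0$, there is $c>0$ such that $\sup_de_n(\mathcal T(d,s))\ge c\,n^{-\alpha_s^*-\eta}$ for $n\ge1$.*

Let $\mathcal S(d,s)$ be the set of problems in $\mathcal T(d,s)$ for which the entries of $b$, $\sigma$ and $f$ are $\mathcal C^s$, with all partial derivatives of order at most $s$ bounded by $1$.

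**Theorem 3.** *For every $s\ge3$, there exist $d$, $\alpha<1/2$ and $c>0$ such that $e_n(\mathcal S(d,s))\ge c\,n^{-\alpha}$ for $n\ge1$. This remains true if each evaluation also returns the derivatives of the data.*

**Remark 1.** All three lower bounds are proved with problems that have locally Lipschitz coefficients and a unique invariant distribution. They therefore hold for the corresponding subclasses.

**Remark 2.** These are worst-case results: the hard problems depend on $n$, and they are not uniformly elliptic. Only evaluations are counted. This strengthens the lower bounds, but it means that Theorem 1(a) says nothing about arithmetic cost.

## 3. The upper bounds

### 3.1. From one step to the ergodic average

**Lemma 1.** *Assume (3), with $|\nabla\varphi|\le1$, and let $\gamma_k=\gamma_1k^{-1/(s-1)}$. Let $(X_k)$ be adapted to $(\mathcal F_k)$, and let $\mu_k$ be $\mathcal F_{k-1}$-measurable probability measures. Suppose that*

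$$\mathbb E|\varphi(X_k)-\varphi(X_0)|\le C,\qquad \mathbb E|X_k-X_{k-1}|^2\le C\gamma_k,$$

$$\mathbb E\Big|\mathbb E\big(\varphi(X_k)-\varphi(X_{k-1})\,\big|\,\mathcal F_{k-1}\big)-\gamma_k\mu_k(A\varphi)\Big|\le C\gamma_k^{s/2}. \tag{4}$$

*Then $\nu_n=\Gamma_n^{-1}\sum_{k\le n}\gamma_k\mu_k$ satisfies $\mathbb E|\nu_n(f)-I|\le C'n^{-\alpha_s}$, where $C'$ depends only on $C$, $\gamma_1$ and $s$.*

**Proof.** The martingale part of $\varphi(X_n)$ has second moment at most $C\Gamma_n$. Hence

$$\Gamma_n\,\mathbb E|\nu_n(A\varphi)|\le C+\sqrt{C\Gamma_n}+C\sum_{k\le n}\gamma_k^{s/2}.$$

Here $\Gamma_n\asymp n^{2\alpha_s}$, and the last sum is of order $n^{\alpha_s}$. □

**Proof of Theorem 2(a).** This is a non-asymptotic form of the argument of Lamberton and Pagès. We may take $s\in\{3,4\}$. An increment $\Delta=\gamma b+\sqrt\gamma\sigma U$ satisfies $\mathbb E|\Delta|^j\le C\gamma^{j/2}$ for $j\le4$, and

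$$\mathbb E\Delta=\gamma b,\qquad \mathbb E\,D^2\varphi\,\Delta^{\otimes2}=\gamma\mathrm{Tr}(\sigma\sigma^*D^2\varphi)+O(\gamma^2),\qquad \mathbb E\,D^3\varphi\,\Delta^{\otimes3}=O(\gamma^2).$$

All constants are absolute. Taylor's formula gives (4) with $\mu_k=\delta_{X_{k-1}}$, and Lemma 1 applies. □

### 3.2. A scheme of arbitrary order for continuous coefficients

For the class $\mathcal R(d,s,K)$, put $\langle x\rangle=1+|x|$. For $\mathcal T(d,s)$, lift the data to $\mathbb R^d$ and put $\langle x\rangle=K=1$. Constants in this subsection depend on $d$, $s$ and $K$. Fix a Euclidean norm on the space $\mathcal Q$ of polynomials of degree at most $2s$ that vanish at $0$.

**Lemma 2.** *Let $x\in\mathbb R^d$, $0<h\le1/2$, $r=h\langle x\rangle$ and $\gamma=h^2/(6K)$. With at most $C\ln(1/h)$ evaluations, one can construct finitely supported probability measures $\pi$ and $\mu$ on $\overline B(x,r)$, with $\mu$ carried by the evaluated points, such that*

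$$|\pi(Q)-Q(x)-\gamma\mu(AQ)|\le h^s\,\|Q(x+r\,\cdot)-Q(x)\| \tag{5}$$

*for every polynomial $Q$ of degree at most $2s$.*

**Proof.** For $q\in\mathcal Q$ and $|v|\le1$, set $M(q)=\max_{|v'|\le1}q(v')\ge0$ and

$$\ell_v(q)=\frac\gamma r\big(b(x+rv)\,\big|\,\nabla q(v)\big)+\frac\gamma{2r^2}\mathrm{Tr}\big(\sigma\sigma^*(x+rv)D^2q(v)\big).$$

On $\overline B(x,r)$ we have $\gamma|b|/r\le1/6$ and $\gamma\mathrm{Tr}(\sigma\sigma^*)/(2r^2)\le1/12$. In particular, the convex positively homogeneous functions $M-\ell_v$ have a common Lipschitz constant $\Lambda\ge1$.

The function $v\mapsto q(v)-2M(q)|v|^2$ attains its maximum over the unit ball at an interior point $v(q)$; when $M(q)=0$ we take $v(q)=0$. At this point $|\nabla q|\le4M(q)$ and $D^2q\le4M(q)\,\mathrm{Id}$. Therefore

$$\ell_{v(q)}(q)\le M(q). \tag{6}$$

The point $v(q)$ is found without any knowledge of $b$ and $\sigma$.

Let $\mathcal K_0$ be the open unit ball of $\mathcal Q$. As long as $\mathcal K_{j-1}$ is non-empty, let $q_j$ be its centroid, evaluate the data at $x+rv_j$ with $v_j=v(q_j)$, and put

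$$\mathcal K_j=\{q\in\mathcal K_{j-1}:M(q)<\ell_{v_j}(q)\}.$$

This set is convex and, by (6), does not contain $q_j$. Grünbaum's inequality shows that each round multiplies the volume by at most $1-1/e$.

Suppose that some $q$ with $\|q\|\le1$ satisfies $M(q)-\ell_{v_j}(q)<-h^s$ for all $j\le J$. Then $\mathcal K_J$ contains the ball with centre $q/2$ and radius $h^s/(4\Lambda)$. This is impossible after $C\ln(1/h)$ rounds, or once $\mathcal K_J$ is empty. At that stage,

$$\min_{\|q\|\le1}\ \max_{\pi,\mu}\Big(\pi(q)-\sum_j\mu_j\ell_{v_j}(q)\Big)\ge-h^s,$$

where $\pi$ ranges over the probability measures on the closed unit ball and $\mu$ over probability vectors.

By the minimax theorem, a single pair $(\pi,\mu)$ satisfies the inequality for all $q$. Replacing $q$ by $-q$ bounds the absolute value. By Carathéodory's theorem, $\pi$ may be taken finitely supported. The images of $\pi$ and $\mu$ under $v\mapsto x+rv$ satisfy (5). □

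**Proof of Theorem 1(a).** Start from $X_0=0$, with the steps of Lemma 1 and $\gamma_1$ small. At step $k$, apply Lemma 2 at $x=X_{k-1}$ with $\gamma=\gamma_k$, making all choices measurably. Draw $X_k$ from $\pi$ and put $\mu_k=\mu$. The measures are updated by

$$\nu_k=\nu_{k-1}+\frac{\gamma_k}{\Gamma_k}(\mu_k-\nu_{k-1}).$$

In the class $\mathcal R(d,s,K)$, the polynomial $V=(1+|x|^2)^s$ satisfies $AV\le C-cV$. It is comparable to $V(x)$ on $\overline B(x,r)$. Thus (5) gives

$$\pi(V)\le(1-c\gamma+C\gamma^{s/2})V(x)+C\gamma.$$

Since $s>2$ and $\gamma_1$ is small, we obtain $\sup_k\mathbb E\langle X_k\rangle^{2s}\le C$. On the torus this is trivial. In both cases the first two assumptions of Lemma 1 follow.

Let $Q$ be the Taylor polynomial of $\varphi$ at $x$, of degree $s-1$. On $\overline B(x,r)$,

$$|\varphi-Q|+\gamma|A(\varphi-Q)|\le C\big(r^s+\gamma\langle x\rangle r^{s-1}+\gamma r^{s-2}\big)\le Ch^s\langle x\rangle^s.$$

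The right-hand side of (5) obeys the same bound, so (4) holds. Finally, $n$ evaluations pay for at least $cn/\ln n$ steps when $n$ is large. For bounded $n$, one may return $f(0)$, whose error is bounded. □

## 4. Hiding a problem behind locks

From now on, $R$ is a large integer. The symbols $\lesssim$ and $\asymp$ hide constants that depend neither on $R$ nor on the random parameters. We consider random problems with smooth data on a torus, and describe them by $(A,f,\varphi,I)$.

A *query of radius $\rho\ge0$* returns the restriction of the data to a closed ball of radius $\rho$ for the sup norm. An accuracy $\varepsilon$ being fixed, a random problem is *$(n,\rho,\pi)$-hard* if $\mathbb P(|\hat I-I|\ge\varepsilon)\ge\pi$ for every algorithm that makes $n$ queries of radius $\rho$.

### 4.1. The basic problem

Divide $\mathbb T^p$ into $R^p$ equal cubes. Let $F$ be $R^{-s}$ times a sum of rescaled copies of a fixed non-negative bump, one in each cube, with independent fair signs. Let $L=\frac12\Delta$, let $I$ be the mean of $F$, and let $\Phi$ be the centred solution of $L\Phi=F-I$. The Green function is integrable, so $\|\Phi\|_s\lesssim\|F\|_s\lesssim1$.

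The value $I$ is a constant times $R^{-s-p}$ times the sum of the signs. A query of radius $1/R$ meets at most $2^p$ cubes. After $2^{-p-1}R^p$ queries, at least half of the signs are therefore unseen and conditionally independent. Take

$$\varepsilon=c\,R^{-s-p/2},$$

with $c$ small. The usual bound on binomial probabilities shows that the problem is $(\lfloor2^{-p-1}R^p\rfloor,1/R,3/4)$-hard. By Chebyshev's inequality, the event $\mathcal G=\{|I|\le C\varepsilon\}$ has probability at least $3/4$ for a suitable $C$.

We keep this $I$ and this $\varepsilon$, and conclude each proof in the following way.

**Lemma 3.** *Suppose that, for every large $R$, there is a random problem with value $I$ that is $(n_R,\rho,1/2)$-hard for some $\rho$, with $n_R\asymp R^a$. Suppose that $[A]\lesssim1$ and that $\|\varphi\|_s\lesssim1$ on $\mathcal G$. Then $e_n(\mathcal T(d,s))\ge c\,n^{-(s+p/2)/a}$, where $d$ is the dimension of the first of these problems with $n_R\ge n$.*

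**Proof.** Replace $(A,f,\varphi,I)$ by $(A/C,f/C^2,\varphi/C,I/C^2)$, with $C$ a large constant. On $\mathcal G$ the new problem belongs to $\mathcal T(d,s)$. With probability at least $1/4$, $\mathcal G$ occurs and the error is at least $\varepsilon/C^2$. Since $n_R\asymp n$, the bound follows. □

### 4.2. Locks

A lock is an auxiliary diffusion that reaches a hidden set quickly. The function $\Theta_0+\Theta$ below plays the part of the expected time needed to get there, and $\kappa$ marks the hidden set.

**Definition 1.** A *lock* on $\mathbb T^k$ consists of the following smooth objects:

- a deterministic function $\Theta_0$, cut-off $\chi$ and generator $B_0$, with $\{\chi>0\}$ connected;
- a random function $\Theta$, cut-off $\kappa\le\chi$, generator $B$ and vector field $Z$, each with deterministic bounds on its derivatives.

They must satisfy

$$Z\Theta_0=0,\qquad (B_0+Z)(\Theta_0+\beta\Theta)\le\chi-1\quad\text{for all constants }\beta\in[0,1], \tag{7}$$

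$$B(\Theta_0+\Theta)\le\kappa-\chi. \tag{8}$$

The *height* of the lock is the supremum of $|\Theta|$ on $\{\chi>0\}$, over all realizations. Its *visible part* consists of the coefficients of $B$ and $Z$, and of the functions

$$\kappa,\qquad \chi\Theta,\qquad \chi\Delta\Theta,\qquad (B_0+Z)\Theta,\qquad B(\Theta_0+\Theta).$$

A query to the lock returns the visible part on a ball. It *opens* the lock if $\kappa$ is not identically zero on that ball. The lock is *$(N,\rho,\delta)$-secure* if every algorithm making $N$ queries of radius $\rho$ opens it with probability at most $\delta$.

For Theorem 1 we need only *plain* locks, for which $\Theta_0=0$, $B_0=Z=0$ and $\chi=1$. Conditions (7) and (8) then reduce to $B\Theta\le\kappa-1$.

Call a generator *transitive* on an open set if $\sigma\sigma^*$ is invertible at some point of the set, and any two points of the set can be joined by finitely many integral curves of the columns of $\pm\sigma$.

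**Proposition 1.** *There is a constant $C$, depending only on $m$ and $s$, with the following property. Let $(L,F,\Phi,I)$ be an $(n,\rho,\pi)$-hard problem on $\mathbb T^m$, with $0<\rho\le1$. Take an $(N,\rho',\delta)$-secure lock on $\mathbb T^k$, with $\rho'\le\rho$, whose height $H$ satisfies $C[L]H\le\rho^2$. Then there is a smooth random problem $(A,f,\Phi+I\theta,I)$ on $\mathbb T^{m+(m+1)k}$ such that:*

*(a) with suprema over realizations on the right,*

$$[A]\le C\big(1+[L]+[B_0]+[B]+[Z]\big),\qquad \|\theta\|_s\le C\|\Theta_0\|_s+C\sum_{i=0}^s\rho^{i-s}\|D^i\Theta\|_\infty;$$

*(b) the new problem is $(\lfloor nN/C\rfloor,\ \rho',\ \pi-C\rho^{-m}\delta)$-hard;*

*(c) if $L$ is transitive on $\mathbb T^m$, then $A$ is transitive on $O=\mathbb T^m\times\{\chi>0\}^{m+1}$ and has a unique invariant distribution.*

**Proof.** *Step 1: construction.* Take a grid on $\mathbb T^m$ of mesh $\ell\in[\rho/2,\rho]$. For $j=0,\dots,m$, let grid $j$ be its translate by $j\ell/(m+1)$ in every coordinate. A given coordinate of a point is closer than $\ell/(2m+2)$ to the hyperplanes of at most one grid. Hence every point lies at distance at least $\ell/(2m+2)$ from the faces of some grid.

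For each open cube $c$ of these grids, we can therefore choose cut-offs $\psi_c,\beta_c,\tilde\beta_c$ supported in $c$, with derivatives of order $i$ of size $O(\rho^{-i})$, such that

$$\sum_c\psi_c^2=1,\qquad \beta_c=1\ \text{on }\operatorname{supp}\psi_c,\qquad \tilde\beta_c=1\ \text{on }\operatorname{supp}\beta_c.$$

Let $j(c)$ be the index of the grid of $c$. Give each cube its own copy $(\Theta_c,\kappa_c,B_c,Z_c)$ of the lock. The copies are independent of each other and of the given problem.

The new state is $(u,z_0,\dots,z_m)$, with $u\in\mathbb T^m$ and $z_j\in\mathbb T^k$. A superscript $(j)$ means that an operator acts on $z_j$, and $L$ acts on $u$. Define

$$\theta=\sum_j\Theta_0(z_j)+\sum_c\beta_c(u)\Theta_c(z_{j(c)}),\qquad \bar\kappa=\sum_c\psi_c(u)^2\kappa_c(z_{j(c)})\prod_{j\ne j(c)}\chi(z_j),$$

$$A'=\sum_j(B_0+\tau\chi^2\Delta)^{(j)}+\sum_c\big(\tilde\beta_c(u)Z_c+\psi_c(u)^2B_c\big)^{(j(c))}+\bar\kappa^2L,\qquad w=\bar\kappa^2-A'\theta.$$

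The constant $\tau\in(0,1/k]$ is so small that the Laplacian terms contribute at most $1/4$ to $|A'\theta|$.

Cubes of the same grid are disjoint. By (7) and (8), the terms containing $B_0$, $Z_c$ and $B_c$ therefore contribute to $-A'\theta$ at least

$$\sum_c\psi_c^2\Big(1-\kappa_c(z_{j(c)})+\sum_{j\ne j(c)}(1-\chi(z_j))\Big)\ge1-\bar\kappa.$$

Where $\bar\kappa>0$, all the $\chi(z_j)$ are positive, and the assumption on the height gives $|L\theta|\le1/2$. Consequently

$$w\ge1-\bar\kappa+\tfrac12\bar\kappa^2-\tfrac14\ge\tfrac14.$$

Set $A=A'/w$ and $f=\bar\kappa^2F/w$. The second-order terms carry the weights $\tau\chi^2/w$, $\psi_c^2/w$, $\bar\kappa^2/w$ and $1/w$. These are squares of smooth functions, so juxtaposing the corresponding columns gives a smooth matrix $\sigma$. Since

$$A'(\Phi+I\theta)=\bar\kappa^2(F-I)+I(\bar\kappa^2-w)=\bar\kappa^2F-Iw,$$

we have $f=A(\Phi+I\theta)+I$. The bounds in (a) follow from $w\ge1/4$ and the Leibniz formula.

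*Step 2: hardness.* A query of radius $\rho'$ to the new problem meets at most $C$ cubes. We simulate it as follows. We query the locks of these cubes. Whenever the lock of a cube is opened for the first time, we also make one query to the old problem, covering that cube.

This information determines the answer. Indeed, $L$ and $F$ enter the new data only where $\bar\kappa\ne0$, and there $u$ lies in a cube whose lock has been opened. Everything else is a function of the visible parts.

For a given lock, the rest of the experiment may be regarded as a randomized algorithm. There are at most $C\rho^{-m}$ locks. So, except with probability $C\rho^{-m}\delta$, no lock is opened within the first $N$ queries addressed to it. In that case $\lfloor nN/C\rfloor$ new queries open at most $n$ locks.

We stop the simulation if it ever needs more than $n$ old queries. It is then an algorithm for the old problem, with the locks as part of its seed. This proves (b).

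*Step 3: uniqueness.* At a minimum of $\Theta_0+\Theta$, conditions (7) and (8) force $\chi=\kappa=1$. Hence, for every $u$, there is $z$ with $\bar\kappa(u,z)>0$. The Laplacian columns move $z$ freely in the connected set $\{\chi>0\}^{m+1}$. Near a point where $\bar\kappa>0$, the variable $u$ can follow the columns belonging to $L$. Alternating the two motions shows that $A$ is transitive on $O$.

If $\nu$ is invariant, then $\nu(A\theta)=0$, that is, $\nu(\bar\kappa^2/w)=1$. The support of $\nu$ thus meets $O$, and so contains $O$. Fix a ball in $O$ on which $A$ is elliptic. On this ball $\nu$ has a smooth density, which is positive by the strong maximum principle. No two invariant distributions can then be mutually singular, so there is only one. □

## 5. The lower bound in fixed dimension

### 5.1. A chain of keys

**Lemma 4.** *Let $k\ge2$ be fixed, and let $N\ge R$ and $\lambda\ge1$ be integers. There is a plain lock on $\mathbb T^{2k}$ that is $(N-1,\ 1/(R\lambda),\ N^2R^{1-k})$-secure and satisfies*

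$$[B]\lesssim1,\qquad \|\Theta\|_\infty\lesssim N\lambda^{-2},\qquad \|D^i\Theta\|_\infty\lesssim N^{16s}\lambda^{i-2}\quad(0\le i\le s).$$

**Proof.** Write $y=(y^0,y^1)\in\mathbb T^k\times\mathbb T^k$, with superscripts read modulo $2$. Take independent keys $a_1,\dots,a_{N+1}\in\mathbb T^k$. The first coordinate of $a_i$ is $i/N$, and the others are independent and uniform.

Let $h_1$ be the periodic function equal to $x(2\pi-x)$ on $[0,2\pi]$, mollified at radius $N^{-3}$. Put $h(x)=\sum_lh_1(x_l)$. Then $0\le h\le10k$, $|\nabla h|\lesssim1$ and $\|D^jh\|_\infty\lesssim N^{3(j-1)}$ for $j\ge1$. Moreover, $D^2h(x)$ has the eigenvalue $-2$ unless $\max_l|x_l|\le N^{-3}$.

With $H_0=10k+2$, define

$$g_0(y)=h(y^1-a_1),\qquad g_i(y)=-H_0i+N^4S(y^i-a_i)+h(y^{i+1}-a_{i+1})\quad(1\le i\le N).$$

Say that $i$ is *active* at $y$ if $g_i(y)\le1+\min_jg_j(y)$. We need three facts.

(i) *If $i\ge1$ is active, then $|y^i-a_i|\lesssim N^{-3/2}$.* This follows from $g_i\le g_0+1$.

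(ii) *If $i<j$ are both active, then $|\nabla g_i-\nabla g_j|\ge1$.* We have $g_j\ge g_i-1\ge-H_0i-1$, so $N^4S(y^j-a_j)\ge1$. By (i), the gradient of $g_j$ in the block $y^j$ then has norm at least $N^2$. If $i\ge1$, then $i$ and $j$ have opposite parities, by (i) and $|a_i-a_j|\ge1/N$. In all cases the gradient of $g_i$ in the block $y^j$ is bounded.

(iii) *If $i<N$ minimizes $g_\cdot(y)$, then $D^2g_i(y)$ has the eigenvalue $-2$.* Otherwise $y^{i+1}$ is within $N^{-3}$ of $a_{i+1}$ in every coordinate. This gives $g_{i+1}\le-H_0(i+1)+kN^{-2}+10k<g_i$, a contradiction.

Let $T=N^{-12}$ and $G_0=-T\ln\sum_ie^{-g_i/T}$. Let $(\pi_i)$ be the probability weights proportional to $e^{-g_i/T}$. Then

$$D^2G_0=\sum_i\pi_iD^2g_i-\frac1T\sum_{i<j}\pi_i\pi_j(\nabla g_i-\nabla g_j)^{\otimes2}. \tag{9}$$

Suppose that $N$ is not active, and let $i$ be a minimizer, so that $\pi_i\ge1/(N+1)$. Recall that $\|D^2g_j\|\lesssim N^4$.

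- If $\pi_j\le N^{-6}$ for all $j\ne i$, then $D^2G_0\le D^2g_i+O(1/N)$, and (iii) applies.
- If $\pi_j>N^{-6}$ for some $j\ne i$, then $g_j-g_i\le6T\ln N$, so $j$ is active. By (ii) and (9), $D^2G_0$ has an eigenvalue at most $CN^4-N^6/(N+1)$.

In both cases $D^2G_0$ has an eigenvalue at most $-3/2$. Direct differentiation also gives $|G_0|\lesssim N$ and $\|D^jG_0\|_\infty\lesssim N^{16j}$ for $j\ge1$.

We now make the dependence on the keys local. Let $\omega_0=1$. For $i\ge1$, let $\omega_i$ be a fixed cut-off of $N|y^i-a_i|$, equal to $1$ when this quantity is at most $1$ and to $0$ when it is at least $2$. Put

$$G=-T\ln\sum_i\omega_ie^{-g_i/T}=G_0-T\ln\Big(1-\sum_i(1-\omega_i)\pi_i\Big).$$

Where $\omega_i<1$, the index $i$ is not active, so $\pi_i\le e^{-1/T}$. Each differentiation costs only a power of $N$, and hence $\|G-G_0\|_s=o(1)$. In particular, $D^2G$ has an eigenvalue at most $-1$ wherever $\omega_N<1$.

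Set $\Theta(z)=\lambda^{-2}G(\lambda z)$ and $\kappa(z)=\omega_N(\lambda z)$. Let $B$ have zero drift and diffusion coefficient $\vartheta(D^2\Theta)$. Then $B\Theta=\frac12\sum_\mu\vartheta(\mu)^2\mu$, where $\mu$ runs over the eigenvalues of $D^2\Theta$. This is non-positive, and at most $-2$ where $\kappa<1$. We have obtained a plain lock with the stated bounds.

For security, work in the variable $y=\lambda z$, in which queries have radius $1/R$. In an auxiliary experiment, answer the $t$th query ($t\le N-1$) with $\kappa=0$, keeping only the terms $i\le t$ in the sum defining $G$. The position of the $t$th query then depends only on the seed and on $a_1,\dots,a_t$. For each $i>t$, its ball meets the support of $\omega_i$ with probability at most $R^{1-k}$. If none of these events occurs, the auxiliary answers are the true ones and the lock stays closed. □

### 5.2. Iteration on the torus

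**Proof of Theorem 1(b) for $\mathcal T(d,s)$.** Fix an integer $l\ge2$, and put

$$p=2(s-2)l^2+64sl,\qquad N=R^{2l-3},\qquad \lambda_j=R^{jl},\qquad \rho_j=\frac1{R\lambda_j}.$$

Start from the basic problem on $\mathbb T^p$, whose queries have radius $\rho_0$. For $j=1,\dots,l$, apply Proposition 1 with the lock of Lemma 4 at frequency $\lambda_j$.

The height is $\lesssim N\lambda_j^{-2}=\rho_{j-1}^2/R$, as required. At each stage we choose $k$, independently of $R$, so large that $\rho_{j-1}^{-m}N^2R^{1-k}\to0$, where $m$ is the current dimension. Since $\rho_{j-1}^{-1}\le\lambda_j$, the function $\theta_j$ added at this stage satisfies

$$\|\theta_j\|_s\lesssim N^{16s}\lambda_j^{s-2}\le R^{p/2}.$$

The final dimension $d$ does not depend on $R$. The final problem has $[A]\lesssim1$ and a unique invariant distribution. Its Poisson solution $\Phi+I\sum_j\theta_j$ has bounded norm on $\mathcal G$. It is $(n_R,\rho_l,1/2)$-hard, with $n_R\asymp R^pN^l$. Lemma 3 gives the exponent

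$$\frac{s+p/2}{p+2l^2-3l},$$

which tends to $\alpha_s$ as $l\to\infty$. □

### 5.3. From the torus to a mean reverting diffusion

The problems used above satisfy $|I|\le1$. The next lemma therefore completes the proof of Theorem 1.

**Lemma 5.** *There are constants $K$ and $C$, depending only on $d$ and $s$, with the following property. Every smooth problem in $\mathcal T(d,s)$ with $|I|\le1$ gives a problem in $\mathcal R(2d,s,K)$ with value $I/C$ and locally Lipschitz coefficients. Each evaluation of the new problem requires at most one evaluation of the old one. Uniqueness of the invariant distribution is preserved.*

**Proof.** In polar coordinates $(r,t)$ on $\mathbb R^2$, we construct an operator

$$G=a(r)\partial_r^2+g(r)\partial_r+h(r)\partial_t^2.$$

Let $a$ be a cut-off that equals $1$ on $[0,1/8]$ and vanishes exactly on $[1/4,\infty)$. Let $g$ be smooth, positive on $(0,1)$ and negative on $(1,\infty)$, with $g=1/r$ for $r\le1/2$ and $g=-r$ for $r\ge2$. Let $\varsigma$ be a non-increasing cut-off, equal to $1$ on $[0,1/3]$ and to $0$ on $[1/2,\infty)$.

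Solve $aq''+q'/r=0$ on $(0,1/4)$, with $q=\ln r$ near $0$. For $r>1/8$,

$$q'(r)=8\exp\Big(-\int_{1/8}^r\frac{dx}{x\,a(x)}\Big).$$

Since $a'(1/4)=0$, we have $|\ln a(r)|=o(\int_{1/8}^rdx/a(x))$ as $r\uparrow1/4$. So $q'$ vanishes to infinite order at $1/4$, and $q$ extends smoothly by a constant $q_1$.

Put $h=aq'^2-g\varsigma\varsigma'\ge0$. Then $G=\Delta$ near the origin, and a direct computation shows that $G$ annihilates the functions

$$E_l(r,t)=\exp\Big(|l|(q(r)-q_1)-\tfrac12l^2\varsigma(r)^2+ilt\Big),\qquad l\in\mathbb Z.$$

Let $\mathcal H$ be the $d$-fold tensor power of the operator $e^{ilt}\mapsto E_l$. For $r<1/3$, this operator has a smooth kernel, thanks to the factor $e^{-l^2/2}$. For $r>1/4$, it is $\varphi\mapsto\mathbb E\varphi(t+\varsigma(r)U)$, with $U$ standard Gaussian. Hence $\|\mathcal H\varphi\|_s\le C\|\varphi\|_s$. Moreover, $G^{(i)}\mathcal H\varphi=0$ for each of the $d$ planes, and $\mathcal H\varphi=\varphi(t_1,\dots,t_d)$ when all $r_i\ge1/2$.

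Choose a smooth function $v$ with $v'<0$ on $(0,1)$ and $v'>0$ on $(1,\infty)$, equal to $-r^2$ for $r\le1/2$ and to $\ln r$ for $r\ge2$. Then $Gv<0$ except at $r=1$, where it vanishes, and $Gv=-1$ for $r\ge2$. Let $\omega(r_1,\dots,r_d)$ be a cut-off supported in $(1/2,2)^d$ and equal to $1$ at $(1,\dots,1)$. With $A$ and $f$ referring to the angles, set

$$w=\omega^2-\sum_iGv(r_i),\qquad \tilde A=\frac1w\Big(\sum_iG^{(i)}+\omega^2A\Big),$$

$$\tilde f=\frac{\omega^2f}w,\qquad \tilde\varphi=\mathcal H\varphi+I\sum_iv(r_i).$$

The function $w$ lies between two positive constants, and $\tilde A\tilde\varphi+I=\tilde f$. The drift is $-x/w$ plus a bounded term. The covariance matrix is smooth and bounded, so its square root is locally Lipschitz. The derivatives of $\tilde\varphi$ of orders $1$ to $s$ are bounded. After dividing $\tilde f$ by a constant, we obtain a problem in $\mathcal R(2d,s,K)$.

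An invariant distribution integrates $\tilde A\sum_iv(r_i)\le0$ to zero. It is therefore carried by $\{r_1=\dots=r_d=1\}$, where the diffusion is the original one. □

## 6. The lower bound uniform in the dimension

When the dimension may grow, the cost of a lock can be nearly proportional to its $\mathcal C^s$ norm, whatever the value of $s$.

**Lemma 6.** *Let $N=R^l$, with $l\ge2$ a fixed integer, and let $M=N/R$ and $k=NR$. There is an $(M,0,CMe^{-cR})$-secure lock on $\mathbb T^k$, of height $\lesssim R^{-3}$, with*

$$Z=0,\qquad [B_0]+[B]\lesssim1,\qquad \|\Theta_0\|_s\lesssim NR^3,\qquad \|\Theta\|_s\lesssim\sqrt N.$$

**Proof.** *Step 1: construction.* Let $V,\xi_1,\dots,\xi_M$ be independent, with distribution $\mathcal N(0,\mathrm{Id}/k)$. Put $v_i=N^{-1/2}V+\xi_i$. We condition on the event that $V$ and all the $v_i$ have norm at most $2$. This event has probability at least $1/2$.

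Let $\Lambda=NR^3$. Let $\omega$ be a cut-off equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\Theta_0=\frac{\Lambda S}{1+S}+8S,\qquad \Theta(z)=-4\sqrt N\,\omega(|z|)\,(V|z).$$

We have $|\nabla S|^2\le2S\le4k$, and $\|D^jS\|\le1$ for $j\ge2$. The stated bounds on $\Theta_0$ and $\Theta$ follow.

For $|z|\le1$ we have $|\nabla\Theta_0|\asymp\Lambda|z|$. We can therefore choose a deterministic $r_0\asymp\sqrt N/\Lambda$ such that

$$|\nabla\Theta_0|\ge\max(1,2|\nabla\Theta|)\qquad\text{for }r_0\le|z|\le1. \tag{10}$$

Let $\chi$ be a cut-off that equals $1$ for $|z|\le r_0$ and is positive exactly for $|z|<2r_0$. The height is $\lesssim\sqrt Nr_0\asymp R^{-3}$.

Let $a_j$ be a fixed cut-off of $\cos z_j$, equal to $1$ when $\cos z_j\le-3/4$ and to $0$ when $\cos z_j\ge-1/2$. Set

$$B_0=-\frac{3(1-\chi)}{\sqrt{1+|\nabla\Theta_0|^2}}\,(\nabla\Theta_0|\nabla)+\frac{\sum_ja_j^2\partial_j^2}{1+\sum_ja_j^2}.$$

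Apply $B_0$ to $\Theta_0+\beta\Theta$. By (10), the first term is non-positive, and it is at most $\chi-1$ where $|\nabla\Theta_0|\ge1$. Where $a_j\ne0$, we have $\partial_j^2\Theta_0\le-4$ and $\Theta$ vanishes locally. So the second term is non-positive, and it is at most $-2$ if some $a_j$ equals $1$.

If $\chi<1$ and $|\nabla\Theta_0|<1$, then $|z|>1$ and $|\nabla S|<1/8$. This forces some $a_j$ to equal $1$. Thus (7) holds.

Write $g=\nabla(\Theta_0+\Theta)$. Let $\kappa_i$ be a fixed cut-off of $(g|v_i)$, equal to $0$ when $(g|v_i)\le-2$ and to $1$ when $(g|v_i)\ge-1$. Put

$$\kappa=\chi\kappa_1\cdots\kappa_M,\qquad B=\chi\sum_{i=1}^M\kappa_1\cdots\kappa_{i-1}(1-\kappa_i)\,(v_i|\nabla).$$

The weights in $B$ add up to $\chi-\kappa$. This gives (8) and $[B]\le2$.

*Step 2: security.* We work without the conditioning, which changes probabilities by a factor of at most $2$. On $\{\chi>0\}$ we have $g=\nabla\Theta_0-4\sqrt NV$, $|\nabla\Theta_0|\lesssim\sqrt N$ and $\Delta\Theta=0$.

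In an auxiliary experiment, answer the $t$th query $z^{(t)}$ as if $\kappa_t(z^{(t)})=0$. At that query, also disclose $v_t$ and the four linear forms of $V$

$$(V|z^{(t)}),\qquad B_0\Theta(z^{(t)}),\qquad (V|\nabla\Theta_0(z^{(t)})),\qquad (V|v_t).$$

The auxiliary answer is a function of the information disclosed so far. It suffices to show that, with high probability, $(g(z^{(t)})|v_t)\le-2$ for every $t\le M$ with $\chi(z^{(t)})>0$. At such a point,

$$(g|v_t)=-4|V|^2+(g|\xi_t)+N^{-1/2}(\nabla\Theta_0|V). \tag{11}$$

Each estimate below fails with probability at most $Ce^{-cR}$.

First, $3/4\le|V|^2\le4$. Next, $\xi_t$ is independent of $(z^{(t)},V)$, and $|g|^2/k\lesssim1/R$. Hence $|(g|\xi_t)|\le1/2$.

For the last term, condition on the seed and on all the $v_i$. Then $V=\bar V+V'$, where $\bar V=\mathbb E(V|v_1,\dots,v_M)$ and $V'$ is an isotropic centred Gaussian vector with covariance at most $\mathrm{Id}/k$. Unconditionally, $\bar V$ is centred Gaussian with covariance at most $(M/N)\mathrm{Id}/k$. So $|\bar V|\le2R^{-1/2}$.

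The at most $4M$ disclosed linear forms are chosen adaptively. By successive orthogonalization, the squared norm of the projection of $V'$ on their span is stochastically dominated by $1/k$ times a chi-square variable with $4M$ degrees of freedom. It is thus at most $8/R^2$. This span contains $\nabla\Theta_0(z^{(t)})$, so the last term of (11) is $O(R^{-1/2})$.

The right-hand side of (11) is therefore at most $-5/2+o(1)$. □

**Proof of Theorem 2(b).** For $s\le4$, the result follows from Theorem 1(b). Otherwise, apply Proposition 1 once, to the basic problem with $p=2l$ and to the lock of Lemma 6. The constant in the proposition does not depend on $k$. We obtain

$$[A]\lesssim1,\qquad \|\theta\|_s\lesssim NR^s\asymp\varepsilon^{-1},\qquad n_R\asymp R^pM=R^{3l-1}.$$

Lemma 3 gives the exponent $(s+l)/(3l-1)$, which tends to $1/3$ as $l\to\infty$. □

## 7. The lower bound for smooth coefficients

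The last lock adds up many very small secrets, and then magnifies their sum by an unstable flow.

**Lemma 7.** *There are integers $C_1$ and $C_2$, depending only on $s$, with the following property. Let $k,l\ge1$ be fixed integers and $N=R^l$. There is an $(\lfloor N/4\rfloor,N^{-2},CNR^{-k})$-secure lock on $\mathbb T^{1+k}$, of height $\lesssim R^{-3}$, with $\|\Theta_0\|_s+\|\Theta\|_s\lesssim N^{C_1}$. The derivatives of order at most $s$ of its visible part, of $\chi$, of $\Theta_0$, of the coefficients of $B_0$, and of $\Theta$ on $\{\chi>0\}$, are $\lesssim R^{C_2}$.*

**Proof.** *Step 1: a fixed function.* Write points as $(t,z)$, with $-1/2\le t<2\pi-1/2$. Choose smooth non-negative functions as follows.

- The function $g$ is radial and positive exactly on $\{|z|<1\}$. It satisfies $g(0)=1$, and its radial derivative is negative for $0<|z|<1$.
- The function $\mu_1$ is supported in $[-1/2,5.5]$, non-decreasing on $[-1/2,5]$ and constant on $[3.5,5]$. It satisfies $\mu_1'>1$ on $[0,\pi]$.
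- The function $\mu_2$ is supported in $[-1/2,1/2]$, and $\mu_2(0)>0$.

Put
$$G^0(t,z)=-\cos t-\mu_1(t)g(z)+\mu_2(t)S(z).$$
Call a point *stable* if the gradient vanishes there and the Hessian is non-negative. We claim that all stable points of $G^0$ lie in $[5,5.5]\times\{0\}$.

Suppose that $(t,z)$ is stable and $z\ne0$. If $|z|<1$, the radial derivative in $z$ shows that $\mu_1(t)=\mu_2(t)=0$. If $|z|\ge1$, then $\mu_2(t)=0$, because $0$ is the only stable point of $S$. In both cases $\partial_tG^0=\sin t$ and $t\ne0$, so $t=\pi$. Since $\mu_1(\pi)>0$, we must have $g(z)=0$. But then $\partial_t^2G^0=-1$, a contradiction.

For $z=0$, the derivative $\partial_tG^0=\sin t-\mu_1'(t)$ is negative outside $[5,5.5]$. The claim follows.

*Step 2: transport.* Take independent vectors $v_1,\dots,v_N$ with distribution $\mathcal N(0,\mathrm{Id}/(4k))$, and put $z^*=N^{-1/2}\sum_iv_i$. We condition on $|z^*|\le1$ and $\max_i|v_i|\le\sqrt N$. By Markov's inequality, this event has probability at least $1/2$.

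Let $\delta_0=N^{-s-2}$, and split $[4,4.5]$ into three equal consecutive intervals $J_1,J_2,J_3$. Define a smooth field $X(t,z)$, zero for $t\notin[4,4.5]$, as follows.

- On $J_1\cup J_3$, let $X=\lambda(t)\omega(|z|)z$. Here $\omega$ is a cut-off equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. On each interval, $\lambda$ is a multiple of a fixed bump, with $\int_{J_1}\lambda=\ln\delta_0$ and $\int_{J_3}\lambda=-\ln(R\delta_0)$.
- On $J_2$, let $X=R\delta_0N^{-1/2}\sum_ih_i(t)v_i$. Here the $h_i$ are rescaled bumps of integral $1$, supported in the $N$ equal subintervals of $J_2$.

The derivatives of $X$ of order at most $s$ are $\lesssim\ln N$. For $|z|\le1$, the flow of $\partial_t+X$ takes $(4,z)$ to $(4.5,z^*+z/R)$.

Let $P$ solve $(\partial_t+X)P=0$, with $P=g(z)$ for $t\le4$. Then $P=g((z-c(t))/r(t))$ for explicit functions $c$ and $r$, with $\delta_0\le r\le1$. For $t\ge4.5$ we have $P=g(R(z-z^*))$. The function

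$$G=-\cos t-\mu_1P+\mu_2S$$

is smooth on the torus, with $|G|\lesssim1$ and $\|G\|_s\lesssim N^{C_1}$.

*Step 3: the lock.* Let $B^1$ have drift $-\nabla G$ and diffusion coefficient $\vartheta(D^2G)$. Then $B^1G\le0$. Let $\kappa$ be a fixed cut-off of $(t,R(z-z^*))$ that equals $1$ on $\{4.9\le t\le5.6,\ |z-z^*|\le1/R\}$ and is supported in $\{4.8<t<5.7,\ |z-z^*|<2/R\}$.

For $t\le4$ we have $G=G^0$. For $t\ge4.5$, the function $G$ is locally obtained from $G^0$ by a translation and a compression by the factor $R$ in $z$. This can only increase the norm of the gradient and the size of a negative least eigenvalue. By Step 1 and compactness, there is $c_0>0$, independent of $R$, such that $B^1G\le-c_0$ whenever $t\notin(4,4.5)$ and $\kappa<1$.

Let $\chi(t)$ be the square of a cut-off that vanishes exactly on $[4,4.5]$ and equals $1$ outside $(3.5,4.8)$. Define

$$\Theta_0=-R^{-3}\cos t,\qquad \Theta=R^{-3}G-\Theta_0,$$

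$$B=c_0^{-1}R^3\chi B^1,\qquad B_0+Z=3R^3(1-\chi)(\partial_t+X),$$

where $Z$ is the part that contains the $v_i$. Condition (8) holds by the choice of $c_0$. On $[3.5,4.8]$ we have $(\partial_t+X)\Theta=0$ and $\sin t\le-1/3$, which gives (7).

For $t\in[4,4.5]$, all visible functions other than $Z$ vanish. Elsewhere, derivatives of $G$ and $\kappa$ of order $j$ are $\lesssim R^j$. This proves the bound $R^{C_2}$.

*Step 4: security.* Outside $[4,4.5]$, the visible part is deterministic, except within distance $2/R$ of $z^*$ for $t\ge4.5$. In an auxiliary experiment, answer as if $P=\kappa=0$ for $t\ge4.5$. Each query then discloses at most two of the $v_i$, so at least $N/2$ remain unseen.

Without the conditioning of Step 2, and given the past, $z^*$ is Gaussian with covariance at least $\mathrm{Id}/(8k)$. The next query thus comes within $3/R$ of $z^*$ with probability $\lesssim R^{-k}$. If this never happens, the auxiliary answers are correct and the lock stays closed. The conditioning costs a factor of at most $2$. □

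**Proof of Theorem 3.** Apply Proposition 1 to the basic problem and the lock of Lemma 7, with $p=2C_1l$ and $k=p+l+1$. Then $\|\theta\|_s\lesssim R^sN^{C_1}\asymp\varepsilon^{-1}$. The new problem is $(n_R,N^{-2},1/2)$-hard, with $n_R\asymp R^{p+l}$. The radius is positive, so this covers evaluations of derivatives.

The formulas in the proof of Proposition 1, together with $w\ge1/4$, show that the derivatives of $b$, $\sigma$ and $f$ of order at most $s$ are $o(R^{C_3})$. The exponent $C_3$ depends only on $s$.

Replace the data by $(R^{-2C_3}b,\ R^{-C_3}\sigma,\ R^{-2C_3}f)$. This leaves $\varphi$ unchanged and multiplies $I$ by $R^{-2C_3}$. After the normalization used in Lemma 3, the problem belongs to $\mathcal S(d,s)$ on $\mathcal G$, with $d$ independent of $R$. The proof of that lemma gives the exponent

$$\alpha=\frac{s+2C_3+p/2}{p+l}.$$

It is smaller than $1/2$ as soon as $l>2s+4C_3$. □

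## 8. Conclusions

- Under continuity, mean reversion and a bound on three or four derivatives of $\varphi$, the exponents $1/4$ and $1/3$ belong to the problem. No choice of noise, weights, extrapolation or coupling improves them in the worst case in all dimensions.
- Further smoothness of $\varphi$ can be exploited in each fixed dimension, even with merely continuous coefficients. On the torus, it cannot raise the exponent above $1/3$ uniformly in the dimension.
- A method that guarantees the rate $n^{-1/2}$ on all tori needs an assumption beyond finite smoothness of the data and of $\varphi$.

We have not determined the exact exponent for a given dimension, for the classes $\mathcal S(d,s)$, or for uniformly elliptic diffusions with merely continuous coefficients.

## References

Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Sekhari, A. and Sridharan, K. (2020) Second-order information in non-convex stochastic optimization: power and limitations. arXiv:2006.13476.

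Bakhvalov, N.S. (1959) On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astron. Fiz. Khim.*, **4**, 3–18.

Blanchet, J., Jin, J. and Liu, H. (2026) Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2020) Lower bounds for finding stationary points I. *Math. Program.*, **184**, 71–120.

Dereich, S., Müller-Gronbach, T. and Ritter, K. (2006) Infinite-dimensional quadrature and quantization. arXiv:math/0601240.

Fang, W. and Giles, M.B. (2019) Multilevel Monte Carlo method for ergodic SDEs without contractivity. *J. Math. Anal. Appl.*, **476**, 149–176.

Giles, M.B. (2008) Multilevel Monte Carlo path simulation. *Oper. Res.*, **56**, 607–617.

Giles, M.B., Majka, M.B., Szpruch, L., Vollmer, S. and Zygalakis, K. (2020) Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. *Stat. Comput.*, **30**, 507–524.

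Grünbaum, B. (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, **10**, 1257–1261.

Lamberton, D. and Pagès, G. (2002) Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, **8**, 367–405.

Lemaire, V., Pagès, G. and Panloup, F. (2015) Invariant measure of duplicated diffusions and application to Richardson–Romberg extrapolation. *Ann. Inst. H. Poincaré Probab. Statist.*, **51**, 1562–1596.

Lyons, T. and Victoir, N. (2004) Cubature on Wiener space. *Proc. Roy. Soc. London Ser. A*, **460**, 169–198.

Mattingly, J.C., Stuart, A.M. and Tretyakov, M.V. (2010) Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, **48**, 552–577.

Müller-Gronbach, T. and Yaroslavtseva, L. (2016) On hard quadrature problems for marginal distributions of SDEs with bounded smooth coefficients. arXiv:1603.08686.

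Nemirovski, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Pagès, G. and Panloup, F. (2018) Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.*, **28**, 3358–3417.

Pagès, G. and Rey, C. (2018) First and second order central limit theorems for the recursive computation of the invariant distribution of a Feller process. arXiv:1801.05710.

Papadimitriou, C.H. and Roughgarden, T. (2008) Computing correlated equilibria in multi-player games. *J. ACM*, **55**(3), Article 14.

Stroock, D.W. and Varadhan, S.R.S. (1972) On the support of diffusion processes with applications to the strong maximum principle. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. III, pp. 333–359. Berkeley: University of California Press.

Vavasis, S.A. (1993) Black-box complexity of local minimization. *SIAM J. Optim.*, **3**, 60–80.
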